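# SHARP LIMITS ON IMPROVING KACZMARZ ALGORITHMS BY ROW SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang, and Qin bounded the error of two Kaczmarz algorithms in terms of an exponent $\lambda_{\min}/\alpha_F(A)$. Let $\rho$ be the supremum of this exponent over all row scalings. We study how far their estimate can be improved by an arbitrary rule for selecting exact one-row projections, when the estimate must hold for every initial guess. First, we prove that, if the rows are independent, every rule needs at least $\frac{2}{\pi\rho}\cdot\frac{1-\delta}{1+\delta}$ iterations to guarantee the relative error $\delta\in(0,1)$. Second, we construct systems showing that this constant is best possible for every $\delta$. For systems with at most $d$ redundant rows, $\pi/2$ is replaced by a constant $\Gamma_d$, which equals $2\ln d+O(\ln\ln d)$ as $d\to\infty$. More generally, one integral inequality characterizes all Lipschitz convergence profiles that can be attained, up to a vanishing additive error, as $\rho\to0$. The extremal rules use the solution, so they establish sharpness and are not practical solvers.

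**Keywords.** Convergence rate; Grothendieck inequality; Kaczmarz algorithm; Lower bound; Row selection.

## 1. Introduction

We are concerned with a consistent linear system
$$Ax=b, \tag{1.1}$$
in which $A\in\mathbb R^{m\times n}$ has nonzero rows $A_1,\dots,A_m$ and $m\ge2$. The following notation is used.

- $\mathscr R(A)\subset\mathbb R^n$ is the row space of $A$, and $x^\dagger\in\mathscr R(A)$ is the solution of least norm.
- $d(A)=m-\operatorname{rank}A$ is the number of redundant rows.
- $\lambda_{\min}(A)$ is the least positive eigenvalue of $A^\top A$.
- $\alpha_F(A)=\|A\|_F^2-\min_i\|A_i\|^2$.
- $\bar A$ is the matrix with rows $A_i/\|A_i\|$.
- $P_i$ is the orthogonal projection onto $\{x: A_ix=b_i\}$.

A Kaczmarz algorithm takes $x^0\in\mathscr R(A)$ and computes
$$x^{k+1}=P_{i_k}x^k,\qquad k\ge0.$$
By a *selection rule* we mean any deterministic or random prescription of the indices $i_k$. It may depend on $A$, $b$, $x^0$, and even $x^\dagger$. We say that a rule *satisfies* an estimate on $A$ if the estimate holds for all consistent $b$ and all $x^0\in\mathscr R(A)$.

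In 2009, Strohmer and Vershynin [16] drew the indices independently, with probabilities proportional to $\|A_i\|^2$, and obtained the mean square contraction factor $1-\lambda_{\min}(A)/\|A\|_F^2$. In 2018, Bai and Wu [2] reduced this factor by sampling only rows with large residuals. In 2022, He, Wang, and Qin [8] analyzed two further rules. The modified randomized Kaczmarz (MRK) algorithm excludes the preceding index from the sampling (see also [17]). The greedy Kaczmarz (GK) algorithm selects a farthest hyperplane.

**Theorem 1.1.** ([8, Theorems 3.1 and 4.2]) *The MRK and GK algorithms satisfy*
$$\mathbb E\|x^{k+1}-x^\dagger\|^2\le\Big(1-\frac{\lambda_{\min}(A)}{\alpha_F(A)}\Big)^k\Big(1-\frac{\lambda_{\min}(A)}{\|A\|_F^2}\Big)\|x^0-x^\dagger\|^2,\qquad k\ge0. \tag{1.2}$$

Rescaling the equations changes (1.2) but does not change the hyperplanes [4]. To measure what is gained by selection alone, we compare with the best scaling and put
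$$\rho(A)=\sup_D\frac{\lambda_{\min}(DA)}{\alpha_F(DA)},$$
where $D$ runs over the positive diagonal matrices.

In [8, Section 4], the GK rule is motivated by the fact that the squared step lengths have a fixed total, which suggests spending that total as early as possible. However, the steps must also cover the distance from $x^0$ to $x^\dagger$, and spending the total early shortens the path that can be covered. We show that, on the most favorable ill-conditioned systems, this conflict is the only obstruction to improving (1.2).

More precisely, let $F$ be nonnegative, convex, nonincreasing, and Lipschitz, with $F(0)=1$. We prove that the relative squared error can be kept below $F(k\rho(A))+o(1)$, on suitable matrices with $d(A)\le d$ and $\rho(A)\to0$, if and only if
$$\sqrt{F(\tau)}+\sqrt{\Gamma_d}\int_0^\tau\sqrt{-F'(s)}\,ds\ge1\qquad\text{for all }\tau\ge0.$$
Here $\Gamma_0=\pi/2$, and $\Gamma_d=2\ln d+O(\ln\ln d)$ as $d\to\infty$. Theorem 5.1 also covers nonconvex $F$. We deduce the sharp lower bound on the iteration count at each tolerance, and the sharp tradeoff between the prefactor and the exponent of a linear estimate. In particular, for independent rows, small $\rho(A)$, and prefactors tending to one, the exponent $\rho(A)$ can be multiplied by $2\pi$ on suitable matrices, and by no larger constant.

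The closest earlier lower bound that we know is [16, Theorem 3]. It gives an initial guess whose relative mean square error is at least $1-2k\lambda_{\min}(A)/\|A\|_F^2$; see also [15]. We borrow its idea of following one slow component of the error, but that bound concerns independent sampling only. Nutini et al. [13] gave the best guarantee for a single step in terms of a Hoffman constant, and Yu and Diakonikolas [18] obtained tight bounds for the cyclic order. Our results cover all rules and any number of steps. The question of which convergence curves are possible was studied for GMRES in [6].

## 2. Preliminaries

This section collects the constants and the known facts on which the proofs rest. For a nonzero matrix $B$ with rows $B_1,\dots,B_M$, put
$$\sigma(B)=\min_z\|Bz\|_\infty,\qquad \nu(B)=\max_p\min_z\sum_{i=1}^Mp_i(B_iz)^2,$$
where $z$ runs over the unit vectors of $\mathscr R(B)$ and $p$ over the probability vectors. Define
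$$\Gamma_d=\sup\big\{\sigma(B)^2/\nu(B):\ B\neq0,\ d(B)\le d\big\}. \tag{2.1}$$
Using orthonormal coordinates in $\mathscr R(B)$, we may always assume that $B$ has full column rank. The minimax theorem then gives
$$\nu(B)=\min\Big\{\max_iB_iXB_i^\top:\ X\succeq0,\ \operatorname{tr}X=1\Big\}. \tag{2.2}$$

**Lemma 2.1.** (cf. [5]) $\ \nu(\bar A)\le\rho(A)\le\frac m{m-1}\,\nu(\bar A)$.

*Proof.* The numbers $p_i=\|(DA)_i\|^2/\|DA\|_F^2$ run over all positive probability vectors. Hence $\nu(\bar A)=\sup_D\lambda_{\min}(DA)/\|DA\|_F^2$. Now use $\frac{m-1}m\|DA\|_F^2\le\alpha_F(DA)\le\|DA\|_F^2$. □

**Lemma 2.2.** ([10]) *Every subspace of $\mathbb R^M$ of dimension $d\ge1$ is the column space of a matrix $U\in\mathbb R^{M\times d}$ whose rows $u_i^\top$ satisfy*
$$\sum_{u_i\ne0}\frac{u_iu_i^\top}{\|u_i\|}=I_d.$$

Taking the trace gives $\sum_i\|u_i\|=d$. Applying the Cauchy–Schwarz inequality to $\sum_iw_i\langle u_i,y\rangle$, with $\|y\|=1$, gives
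$$\|U^\top w\|^2\le\sum_i\|u_i\|w_i^2,\qquad w\in\mathbb R^M. \tag{2.3}$$

**Lemma 2.3.** ([8, (4.3)]) *Every selection rule satisfies*
$$\|x^k-x^{k+1}\|^2=\|x^k-x^\dagger\|^2-\|x^{k+1}-x^\dagger\|^2.$$

## 3. A Lower Bound for Arbitrary Selection Rules

We begin with the size of $\Gamma_d$. The identity $\Gamma_0=\pi/2$ is a form of the classical little Grothendieck inequality [7, 14, 12, 1]. Bounds that are logarithmic in the total number of rows follow from Nemirovski, Roos, and Terlaky [11]. We combine Gaussian rounding in the manner of Rietz [14] with Lemma 2.2 to show that only the redundant rows need to be counted.

**Theorem 3.1.** *Each $\Gamma_d$ is finite, $\Gamma_0=\pi/2$, and, as $d\to\infty$,*
$$2\ln d-8\ln\ln d-O(1)\le\Gamma_d\le2\ln d+o(1).$$

*Proof.* We first prove the upper bounds. Let $B$ have full column rank, $d(B)\le d$, and $\nu(B)=1$. Let $Z$ be a standard normal variable, and let $\phi$ be a bounded function with $\mathbb E[Z\phi(Z)]=1$. We claim that
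$$\sigma(B)\le\|\phi\|_\infty+\sqrt{d\,\mathbb E(\phi(Z)-Z)^2}. \tag{3.1}$$

By (2.2), there is a centered Gaussian vector $\xi$ with $\mathbb E\|\xi\|^2=1$ such that each coordinate $g_i$ of $g=B\xi$ has standard deviation $s_i\le1$. Put $h_i=s_i\phi(g_i/s_i)$, with $h_i=0$ if $s_i=0$, and put $w=h-g$. Then
$$\mathbb E[w_ig_i]=0,\qquad \mathbb Ew_i^2\le\mathbb E(\phi(Z)-Z)^2.$$
The vector $\xi$ is the sum of $g_i$ times a fixed vector and a centered vector independent of $g_i$. Therefore $\mathbb E[w_i\xi]=0$ for every $i$.

If $d(B)=0$, put $R=0$. Otherwise apply Lemma 2.2 to $\ker B^\top$ and define the linear map $R$ by
$$(Rw)_i=\langle u_i,U^\top w\rangle/\|u_i\|,$$
with the value $0$ if $u_i=0$. Then $U^\top Rw=U^\top w$ and $\|Rw\|_\infty\le\|U^\top w\|$. In both cases $w-Rw$ lies in the range of $B$, and (2.3) gives
$$\mathbb E\|Rw\|_\infty^2\le d\,\mathbb E(\phi(Z)-Z)^2.$$
Let $z=\xi+B^\dagger(w-Rw)$, where $B^\dagger$ is the pseudoinverse. Its two summands are uncorrelated, so $\mathbb E\|z\|^2\ge1$. Also $\sigma(B)\|z\|\le\|Bz\|_\infty=\|h-Rw\|_\infty$. Minkowski's inequality now yields (3.1).

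The choice $\phi=\sqrt{\pi/2}\,\operatorname{sign}$ shows that $\Gamma_d<\infty$ and $\Gamma_0\le\pi/2$. For $d\ge2$, put
$$T=\sqrt{2\ln d},\qquad \chi(x)=\max\{-T,\min\{x,T\}\},\qquad \theta=\mathbb P(|Z|\le T)\ge1-1/d.$$
Integration by parts gives $\mathbb E[Z\chi(Z)]=\theta$. Thus $\theta Z$ is the multiple of $Z$ closest to $\chi(Z)$, and
$$\mathbb E(\chi(Z)-\theta Z)^2\le\mathbb E(\chi(Z)-Z)^2\le e^{-T^2/2}\int_0^\infty x^2e^{-Tx}\,dx=\frac2{dT^3}.$$
Taking $\phi=\chi/\theta$ in (3.1), we get $\sqrt{\Gamma_d}\le\frac d{d-1}\big(T+\sqrt2\,T^{-3/2}\big)$. This proves $\Gamma_d\le2\ln d+o(1)$.

For the lower bound on $\Gamma_0$, we use Grothendieck's example. Let the rows of $V\in\mathbb R^{M\times q}$ be independent uniform unit vectors, and put $S=I+VV^\top$ and $B=S^{-1/2}$. For fixed $q$ and $M\to\infty$, the uniform law of large numbers gives, almost surely,
$$\sigma(B)^{-2}=\max_{\|x\|_\infty\le1}x^\top Sx\le M+\max_{\|y\|=1}\|Vy\|_1^2=M^2\big((\mathbb E|V_{11}|)^2+o(1)\big).$$
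The matrix $X=S^{1/2}VV^\top S^{1/2}$ satisfies $B_iXB_i^\top=1$ and $\operatorname{tr}X\ge\|V^\top V\|_F^2\ge M^2/q$. Hence $\nu(B)\le q/M^2$ by (2.2). Since $q(\mathbb E|V_{11}|)^2\to2/\pi$ as $q\to\infty$, we obtain $\Gamma_0\ge\pi/2$.

Finally, let $d$ be large, $r=\lceil\ln^3d\rceil$, and $T=(2\ln d-8\ln\ln d)^{1/2}$. Let $B\in\mathbb R^{d\times r}$ have independent standard normal entries. With probability at least $1-1/d$, all its rows have norm at most $\sqrt r+2\sqrt{\ln d}$. On this event, the choice $X=I/r$ in (2.2) gives $\nu(B)\le1+O(1/\ln d)$.

For a fixed unit vector $z$,
$$\mathbb P(\|Bz\|_\infty\le T)\le\exp\Big(-\frac{d\,e^{-T^2/2}}{2T}\Big)=\exp\Big(-\frac{\ln^4d}{2T}\Big).$$
The unit sphere has a $1/r$-net with at most $(3r)^r$ points, and $r\ln(3r)=o(\ln^4d/T)$. A union bound therefore gives $\sigma(B)\ge T-2/\sqrt r$ with probability tending to one. Hence $\Gamma_d\ge T^2-O(1)$. □

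We can now state the restriction that every rule obeys.

**Theorem 3.2.** *Let (1.1) be consistent and $d(A)\le d$. There is an $x^0\in\mathscr R(A)$ with $\|x^0-x^\dagger\|=1$ such that, for every selection rule, the numbers $E_k=\mathbb E\|x^k-x^\dagger\|^2$ satisfy*
$$\sqrt{E_k}+\sqrt{\Gamma_d\,\rho(A)}\ \sum_{j=0}^{k-1}\sqrt{E_j-E_{j+1}}\ge1,\qquad k\ge0. \tag{3.2}$$

*Proof.* Choose a unit vector $u\in\mathscr R(A)$ with $\|\bar Au\|_\infty=\sigma(\bar A)$, and let $x^0=x^\dagger+u$. Each step is parallel to a row of $\bar A$, so
$$1=\langle u,x^k-x^\dagger\rangle+\sum_{j<k}\langle u,x^j-x^{j+1}\rangle\le\|x^k-x^\dagger\|+\sigma(\bar A)\sum_{j<k}\|x^j-x^{j+1}\|.$$
Take expectations, and use Jensen's inequality and Lemma 2.3. This gives (3.2), because $\sigma(\bar A)^2\le\Gamma_d\nu(\bar A)\le\Gamma_d\rho(A)$ by (2.1) and Lemma 2.1. □

## 4. An Extremal Family of Linear Systems

The purpose of this section is to show that (3.2) cannot be strengthened.

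The difficulty is that a rule chooses only a row, and the step length is then forced. To control the length, we attach to each row of a given matrix all vertices of a regular polygon in an auxiliary plane. Part of the error is kept in that plane, and the choice of a vertex then sets the step length. We use here the familiar fact that projections can turn a vector with little loss of norm (see, e.g., [9]). A third block of coordinates removes the new linear dependencies. It barely affects the iteration, provided that all vertices receive almost the same total step.

Fix $B\in\mathbb R^{M\times r}$ of rank $r$, scaled so that $\sigma(B)=1$. For an odd prime $N$, put
$$\varepsilon=N^{-2/3},\qquad \kappa=\varepsilon^{1/8},\qquad \omega=e^{2\pi\mathrm i/N}.$$
We identify $\mathbb C$ with $\mathbb R^2$. Let $\mathbf e_{i\alpha}$, for $1\le i\le M$ and $\alpha\in\mathbb Z_N$, be the standard basis of $\mathbb R^{MN}$, and put $c_{i\alpha}=\mathbf e_{i\alpha}-\frac1N\sum_\beta\mathbf e_{i\beta}$. Let $A^{(N)}$ be the matrix with the $MN$ rows
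$$a_{i\alpha}=\big(\varepsilon B_i^\top,\ \omega^\alpha,\ \kappa c_{i\alpha}\big)\in\mathbb R^r\times\mathbb C\times\mathbb R^{MN}. \tag{4.1}$$
Write $f_{i\alpha}=(\omega^\alpha,\kappa c_{i\alpha})$, and let $\mathscr F$ be the span of these vectors.

**Lemma 4.1.** *The matrix $A=A^{(N)}$ satisfies $d(A)=d(B)$ and $\mathscr R(A)=\mathbb R^r\times\mathscr F$. Moreover,*
$$\rho(A)\le\frac{MN}{MN-1}\,\varepsilon^2\nu(B), \tag{4.2}$$
$$\|A(z,f)\|\ge\kappa\|f\|\qquad\text{for all }(z,f)\in\mathscr R(A). \tag{4.3}$$

*Proof.* For each $i$, we have $\sum_\alpha f_{i\alpha}=0$. Thus $(B_i^\top,0)\in\mathscr R(A)$, which identifies the row space. A relation $\sum x_{i\alpha}a_{i\alpha}=0$ holds exactly when $x_{i\alpha}=x_i$ is independent of $\alpha$ and $\sum x_iB_i=0$. Hence $d(A)=d(B)$.

Since $\|a_{i\alpha}\|\ge1$, testing the definition of $\nu(\bar A)$ on the vectors $(z,0)$ gives $\nu(\bar A)\le\varepsilon^2\nu(B)$. Lemma 2.1 yields (4.2).

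Using $\sum_\alpha f_{i\alpha}=0$ again, we find
$$\|A(z,f)\|^2=N\varepsilon^2\|Bz\|^2+\sum_{i,\alpha}\langle f_{i\alpha},f\rangle^2.$$
Write $f=\sum x_{i\alpha}f_{i\alpha}$ with $\sum_\alpha x_{i\alpha}=0$ for each $i$. The last block of $f$ is $\kappa x$, so $\|x\|\le\|f\|/\kappa$. Therefore
$$\|f\|^2=\sum_{i,\alpha} x_{i\alpha}\langle f_{i\alpha},f\rangle\le\kappa^{-1}\|f\|\,\|A(z,f)\|,$$
which is (4.3). □

We first control the step lengths for the shortened rows $\tilde a_{i\alpha}=(\varepsilon B_i^\top,\omega^\alpha)$.

**Lemma 4.2.** *Fix $\gamma\in(0,1)$ and $K>0$. The following holds for all sufficiently large $N$. Suppose that $\|(z_0,y_0)\|\le2$, $|y_0|\ge\gamma/2$, $1\le i\le M$, and $|t|\le K\varepsilon$. Then $\mathbb Z_N$ has an enumeration $\alpha_0,\dots,\alpha_{N-1}$ for which the successive orthogonal projections onto $\tilde a_{i\alpha_j}^\perp$, written as*
$$(z_{j+1},y_{j+1})=(z_j,y_j)-t_j\tilde a_{i\alpha_j},$$
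*satisfy $t_j=t+O(\varepsilon^{3/2})$ for $0\le j<N$. The implied constant depends only on $B$, $\gamma$, and $K$.*

*Proof.* Note that $1/N=\varepsilon^{3/2}$ and $\|\tilde a_{i\alpha}\|^2=1+O(\varepsilon^2)$, and that all iterates have norm at most $2$. Since $t-\varepsilon B_iz_0=O(\varepsilon)$, there is an angle $\theta$ with
$$\operatorname{Re}(e^{-\mathrm i\theta}y_0)=t-\varepsilon B_iz_0,\qquad \operatorname{Im}(e^{-\mathrm i\theta}y_0)=|y_0|+O(\varepsilon^2).$$
Choose $\alpha_0$ with $|\omega^{\alpha_0}-e^{\mathrm i\theta}|\le\pi/N$. Choose a nonzero integer $h$ within distance $1$ of $Nt/(2\pi|y_0|)$, and put $\alpha_j=\alpha_0+jh$. For large $N$ we have $0<|h|<N$. Since $N$ is prime, the $\alpha_j$ enumerate $\mathbb Z_N$.

Put $\psi=2\pi h/N$ and $v_j=\operatorname{Im}(\omega^{-\alpha_j}y_j)$. Our choices give
$$t_0=t+O(\varepsilon^{3/2}),\qquad v_0=|y_0|+O(\varepsilon^{3/2}),\qquad \psi=\frac t{|y_0|}+O(\varepsilon^{3/2})=O(\varepsilon).$$
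After step $j$, we have $\omega^{-\alpha_j}y_{j+1}=-g_j+\mathrm iv_j$, where $g_j=\varepsilon B_iz_{j+1}=O(\varepsilon)$. Multiplication by $e^{-\mathrm i\psi}$ yields
$$v_{j+1}=v_j\cos\psi+g_j\sin\psi,\qquad \|\tilde a_{i\alpha_{j+1}}\|^2\,t_{j+1}=g_j(1-\cos\psi)+v_j\sin\psi.$$
The first identity gives $v_{j+1}-v_j=O(\varepsilon^2)$, so $v_j=|y_0|+O(\varepsilon^{1/2})$ for all $j<N$. The second then gives $t_{j+1}=|y_0|\psi+O(\varepsilon^{3/2})=t+O(\varepsilon^{3/2})$. □

We call these $N$ projections a *sweep*. By a *profile* we mean a nonincreasing Lipschitz function $G:[0,\infty)\to[0,1]$ with $G(0)=1$. Suppose that
$$\sqrt{G(s)}+\int_0^s\sqrt{-G'}\ge1\qquad\text{for all }s\ge0. \tag{4.4}$$
Fix $\gamma\in(0,1)$, and choose $T>0$ with $G(T)\le\inf G+\gamma$. Put $L=\lceil T\varepsilon^{-1/2}\rceil$ and
$$s_\ell=\ell N\varepsilon^2=\ell\varepsilon^{1/2},\qquad \bar t_\ell=\sqrt{\frac{G(s_\ell)-G(s_{\ell+1})}N},\qquad \zeta(s)=\max\Big\{0,\,1-\int_0^s\sqrt{-G'}\Big\}.$$
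If $K^2>0$ is a Lipschitz constant of $G$, then $\bar t_\ell\le K\varepsilon$. By (4.4) and the Cauchy–Schwarz inequality,
$$\zeta(s)^2\le G(s),\qquad 0\le\zeta(s_\ell)-\zeta(s_{\ell+1})\le\varepsilon N\bar t_\ell. \tag{4.5}$$
By homogeneity, it is enough to define the rule when $\|x^0-x^\dagger\|=1$.

---

**Algorithm 4.1** Extremal Selection Rule

**Input:** $A^{(N)}$, $b$, $x^0$, $x^\dagger$, $G$, and $\gamma$.

**Step 0:** Perform GK steps until the error $(z,f)$ has $\|f\|\le\gamma$. Write $z=\lambda u$ with $\|u\|=1$ and $0\le\lambda\le1$. Start an auxiliary sequence at $(z_0,y_0)=(u,\gamma)$.

**for** $\ell=0,1,\dots,L-1$ **do**

**Step 1:** Put $\Delta_\ell=z_{\ell N}-\zeta(s_\ell)u$. Choose $i$ and $\varsigma\in\{-1,1\}$ with $\varsigma B_i\Delta_\ell\ge\|\Delta_\ell\|$.

**Step 2:** Advance the auxiliary sequence by the sweep of Lemma 4.2, with this $i$ and $t=\varsigma\bar t_\ell$.

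**Step 3:** Perform the $N$ Kaczmarz steps with the rows $a_{i\alpha}$, in the order of that sweep.

**endfor**

Select all later indices arbitrarily.

---

Step 1 is possible because $\sigma(B)=1$. That Step 2 is possible is part of the next proof.

**Theorem 4.3.** *Let $G$ be a profile satisfying (4.4), and let $\gamma\in(0,1)$. For all sufficiently large primes $N$, Algorithm 4.1 is well defined and satisfies, on $A^{(N)}$,*
$$\|x^k-x^\dagger\|^2\le\big(G(k\varepsilon^2)+25\gamma\big)\|x^0-x^\dagger\|^2,\qquad k\ge0. \tag{4.6}$$

*Proof.* All implied constants below depend only on $B$, $G$, and $\gamma$.

*The greedy steps.* For large $N$, we have $\|a_{i\alpha}\|^2\le2$. By (4.3) and Lemma 2.3, each GK step taken while $\|f\|>\gamma$ lowers the squared error by at least $\kappa^2\gamma^2/(2MN)$. Hence Step 0 ends after
$$k_0\le\frac{2MN}{\kappa^2\gamma^2}=O(\varepsilon^{-7/4}) \tag{4.7}$$
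iterations.

*The auxiliary sequence.* Its norm never exceeds $\sqrt{1+\gamma^2}<2$. Suppose that $|y_{\ell N}|\ge\gamma/2$, so that Lemma 4.2 applies to sweep $\ell$. Then
$$\Delta_{\ell+1}=\Delta_\ell+h_\ell+O(\varepsilon),\qquad h_\ell=\big(\zeta(s_\ell)-\zeta(s_{\ell+1})\big)u-\varepsilon N\bar t_\ell\,\varsigma B_i^\top.$$
By (4.5) and Step 1, $\langle h_\ell,\Delta_\ell\rangle\le0$. Also $\|h_\ell\|=O(\varepsilon^{1/2})$ and $\|\Delta_\ell\|\le3$. Consequently,
$$\|\Delta_{\ell+1}\|^2\le\|\Delta_\ell\|^2+O(\varepsilon).$$
Each projection in the sweep lowers the squared norm by $\bar t_\ell^{\,2}+O(\varepsilon^{5/2})$. The whole sweep therefore lowers it by $G(s_\ell)-G(s_{\ell+1})+O(\varepsilon)$.

We have $\Delta_0=0$ and $L=O(\varepsilon^{-1/2})$. Thus, if the first $\ell\le L$ sweeps are defined, summation gives
$$\|\Delta_\ell\|=O(\varepsilon^{1/4}),\qquad \|z_{\ell N}\|^2+|y_{\ell N}|^2=G(s_\ell)+\gamma^2+O(\varepsilon^{1/2}), \tag{4.8}$$
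with constants independent of $\ell$. Together with (4.5), this implies, for large $N$,
$$|y_{\ell N}|^2\ge\gamma^2+G(s_\ell)-\zeta(s_\ell)^2-O(\varepsilon^{1/4})\ge\gamma^2/4.$$
By induction, all $L$ sweeps are defined, and (4.8) holds for $0\le\ell\le L$.

*The third block.* Let $a_{(j)}$, $c_{(j)}$, and $t_j$ belong to the $j$th auxiliary step, $0\le j<LN$. Define
$$q_j=-\kappa\sum_{l<j}t_lc_{(l)},\qquad \xi_j=(z_j,y_j,q_j),$$
so that $\xi_{j+1}=\xi_j-t_ja_{(j)}$. A sweep uses each $\alpha$ once, and $\sum_\alpha c_{i\alpha}=0$. By Lemma 4.2, a complete sweep therefore changes each coordinate of $q_j/\kappa$ by $O(\varepsilon^{3/2})$, and an incomplete sweep changes it by $O(\varepsilon)$. Hence $\|q_j\|_\infty=O(\kappa\varepsilon)$ for all $j\le LN$. Since $\|c_{(j)}\|_1\le2$, we get
$$\|q_j\|^2=O(N\kappa^2\varepsilon^2)=o(1),\qquad \langle a_{(j)},\xi_{j+1}\rangle=\kappa\langle c_{(j)},q_{j+1}\rangle=O(\kappa^2\varepsilon). \tag{4.9}$$

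Let $Q_j$ be the orthogonal projection onto $a_{(j)}^\perp$. Put $\hat\xi_0=\xi_0$ and $\hat\xi_{j+1}=Q_j\hat\xi_j$. Because $Q_j\xi_j=Q_j\xi_{j+1}$, we have
$$\hat\xi_{j+1}-\xi_{j+1}=Q_j(\hat\xi_j-\xi_j)-(I-Q_j)\xi_{j+1}.$$
The two terms on the right are orthogonal, so only the squares of the defects in (4.9) accumulate. Thus
$$\|\hat\xi_j-\xi_j\|^2\le LN\cdot O(\kappa^4\varepsilon^2)=O(\kappa^4)=o(1). \tag{4.10}$$

*The true error.* Step 0 gives $\|x^{k_0}-x^\dagger-\lambda\xi_0\|\le2\gamma$. The later errors are obtained by applying the linear nonexpansive maps $Q_j$. Hence (4.8)–(4.10) yield, for large $N$,
$$\|x^{k_0+\ell N}-x^\dagger\|\le\|\hat\xi_{\ell N}\|+2\gamma\le\sqrt{G(s_\ell)}+4\gamma,\qquad 0\le\ell\le L.$$
The error is nonincreasing, so its square is at most $G(s_\ell)+24\gamma$ for all $k\ge k_0+\ell N$.

If $k_0+\ell N\le k<k_0+(\ell+1)N$ with $\ell<L$, then $k\varepsilon^2-s_\ell=O(\varepsilon^{1/4})$ by (4.7), and so $G(s_\ell)\le G(k\varepsilon^2)+\gamma$. If $k\ge k_0+LN$, the same inequality holds with $\ell=L$, by the choice of $T$. If $k<k_0$, then $G(k\varepsilon^2)\ge1-\gamma$. This proves (4.6) in every case. □

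**Remark 4.4.** The matrices $A^{(N)}$ do not depend on $G$. One sequence of matrices serves all profiles satisfying (4.4), and only the rule changes.

## 5. Attainable Convergence Rate Estimates

We now combine the two preceding sections. Call a profile $F$ *$d$-attainable* if, for every $\eta>0$, there are a matrix $A$ with $d(A)\le d$ and $\rho(A)\le\eta$, and a rule satisfying on $A$
$$\mathbb E\|x^k-x^\dagger\|^2\le\big(F(k\rho(A))+\eta\big)\|x^0-x^\dagger\|^2,\qquad k\ge0. \tag{5.1}$$
Let $\widehat F$ be the greatest convex minorant of $F$. If $\Lambda$ is a Lipschitz constant of $F$, then $\widehat F(\tau)\ge\max\{0,1-\Lambda\tau\}$. It follows that $\widehat F$ is again a profile. It is affine on each component of the open set $\{\widehat F<F\}$.

**Theorem 5.1.** *A profile $F$ is $d$-attainable if and only if*
$$\Phi(\tau):=\sqrt{\widehat F(\tau)}+\sqrt{\Gamma_d}\int_0^\tau\sqrt{-\widehat F'(s)}\,ds\ge1\qquad\text{for all }\tau\ge0. \tag{5.2}$$
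*In that case the rules can be taken deterministic.*

*Proof.* Assume (5.2). Then $G(s)=\widehat F(s/\Gamma_d)$ satisfies (4.4). Let $\eta>0$. Since $F$ is continuous and has a limit at infinity, there is a $\theta\in(0,1)$ with $F(\theta\tau)\le F(\tau)+\eta/2$ for all $\tau$. By (2.1), choose $B$ with
$$d(B)\le d,\qquad \sigma(B)=1,\qquad \theta\,\Gamma_d\,\nu(B)<1.$$
For large $N$, Lemma 4.1 shows that $A=A^{(N)}$ satisfies $d(A)\le d$, $\rho(A)\le\eta$, and $\varepsilon^2/\Gamma_d\ge\theta\rho(A)$. Hence $G(k\varepsilon^2)\le F(k\rho(A))+\eta/2$. Theorem 4.3, with $\gamma\le\eta/50$, gives (5.1).

Conversely, let $F$ be $d$-attainable, and suppose that (5.2) fails. Put $v=(-\widehat F')^{1/2}$, using the left derivative, so that $v$ is bounded and nonincreasing. The function $\Phi$ is continuous and is constant on $\{\widehat F=0\}$. Thus $\Phi<1$ at some point where $\widehat F>0$. On $\{\widehat F>0\}$, it is locally Lipschitz, with
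$$\Phi'=v\Big(\sqrt{\Gamma_d}-\frac v{2\sqrt{\widehat F}}\Big)\quad\text{almost everywhere}.$$
Since $\Phi(0)=1$, there is a $T>0$ such that
$$\Phi(T)<1,\qquad v(T)>2\sqrt{\Gamma_d\widehat F(T)}. \tag{5.3}$$
If $T$ lies in a component of $\{\widehat F<F\}$, then $\widehat F$ has constant negative slope there. That component is therefore bounded, and (5.3) persists up to its right endpoint. So we may assume that $\widehat F(T)=F(T)$.

Take $A$ and a rule as in (5.1), and start from the point given by Theorem 3.2. Let $E$ be the piecewise linear function with $E(k\rho(A))=E_k$. Then $E\le F+\eta'$, where $\eta'=(1+\Lambda)\eta$. Moreover,
$$\sqrt{E(\tau)}+\sqrt{\Gamma_d}\int_0^\tau\sqrt{-E'}\ge1,\qquad\tau\ge0. \tag{5.4}$$
Indeed, this is (3.2) at the nodes, and the left side is concave between consecutive nodes.

The function $W=\widehat F+\eta'-E$ is nonnegative on $\{\widehat F=F\}$. This set contains $0$ and $T$, and it carries the nonnegative Stieltjes measure of $1/v$ on $(0,T)$. Integration by parts therefore gives $\int_0^TW'/v\le W(T)/v(T)$. Since $\sqrt{-E'}=\sqrt{v^2+W'}\le v+W'/(2v)$, we obtain
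$$\int_0^T\sqrt{-E'}\le\int_0^Tv+\frac{W(T)}{2v(T)}.$$
By concavity of the square root,
$$\sqrt{E(T)}\le\sqrt{\widehat F(T)+\eta'}-\frac{W(T)}{2\sqrt{\widehat F(T)+\eta'}}.$$
Insert both bounds into (5.4) at $\tau=T$. For small $\eta$, the terms containing $W(T)$ have a nonpositive sum, by (5.3). Hence
$$1\le\sqrt{\widehat F(T)+\eta'}+\sqrt{\Gamma_d}\int_0^Tv.$$
Letting $\eta\to0$ gives $\Phi(T)\ge1$, which contradicts (5.3). □

The following two consequences involve no additive error. Let $\mathrm{IT}_\delta(A)$ be the least $k$ for which some rule satisfies $\mathbb E\|x^k-x^\dagger\|^2\le\delta^2\|x^0-x^\dagger\|^2$ on $A$.

**Corollary 5.2.** *For every $d\ge0$ and $\delta\in(0,1)$,*
$$\inf_{d(A)\le d}\ \rho(A)\,\mathrm{IT}_\delta(A)=\frac1{\Gamma_d}\cdot\frac{1-\delta}{1+\delta},$$
*where the infimum runs over matrices of all sizes. For independent rows, its value is $\frac2\pi\cdot\frac{1-\delta}{1+\delta}$.*

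*Proof.* By (3.2) and the Cauchy–Schwarz inequality, $(1-\sqrt{E_k})^2\le\Gamma_d\,\rho(A)\,k\,(1-E_k)$. If $E_k\le\delta^2$, this gives $\Gamma_d\,\rho(A)\,k\ge(1-\delta)/(1+\delta)$.

For the reverse inequality, let $0<\delta_1<\delta$ and $T=\Gamma_d^{-1}(1-\delta_1)/(1+\delta_1)$. Let $F$ decrease linearly from $1$ to $\delta_1^2$ on $[0,T]$ and stay constant afterwards. Then $\Phi$ is concave on $[0,T]$, with $\Phi(0)=\Phi(T)=1$, and it is constant afterwards. Theorem 5.1, with $\eta\le\delta^2-\delta_1^2$, gives a matrix with $\rho(A)\,\mathrm{IT}_\delta(A)\le T+\eta$. Let $\eta\to0$ and then $\delta_1\to\delta$. □

**Corollary 5.3.** *Let $C>1$. Define $\beta>1$ by $C=e^{\beta-1}/\beta$, and put $c_*=\Gamma_d(1+\beta)^2/\beta$. Consider the estimate*
$$\mathbb E\|x^k-x^\dagger\|^2\le C\,e^{-ck\rho(A)}\|x^0-x^\dagger\|^2,\qquad k\ge0. \tag{5.5}$$

(i) *If $c>c_*$, there is an $\eta>0$ such that no rule satisfies (5.5) on any matrix with $d(A)\le d$ and $\rho(A)\le\eta$.*

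(ii) *If $0<c<c_*$, there are matrices with $d(A)\le d$ and arbitrarily small $\rho(A)$ on which a deterministic rule satisfies (5.5).*

*Proof.* Let $F_c(\tau)=\min\{1,Ce^{-c\tau}\}$ and $\tau_0=(\beta-1)/c$. The minorant $\widehat F_c$ equals $1-c\tau/\beta$ on $[0,\tau_0]$ and $Ce^{-c\tau}$ afterwards. Direct integration gives
$$\Phi(\tau)=\sqrt{c_*/c}+\Big(1-2\sqrt{\Gamma_d/c}\Big)\sqrt{\widehat F_c(\tau)},\qquad\tau\ge\tau_0.$$
If $c>c_*$, then $\Phi(\tau)<1$ for large $\tau$, and Theorem 5.1 proves (i).

For $c=c_*$, we have $c>4\Gamma_d$, so $\Phi\ge1$ on $[\tau_0,\infty)$. By concavity, $\Phi\ge1$ on $[0,\tau_0]$ as well. Thus $F_{c_*}$ is $d$-attainable.

Now let $0<c<c_*$, and choose $T>0$ with $F_{c_*}(T)<e^{-c(T+1)}$. Since $C>1$, every sufficiently small $\eta\in(0,1)$ satisfies
$$F_{c_*}(T)+\eta\le e^{-c(T+1)},\qquad F_{c_*}(\tau)+\eta\le Ce^{-c\tau}\quad(0\le\tau\le T+1).$$
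Take a matrix and a deterministic rule satisfying (5.1) for $F_{c_*}$ and this $\eta$. Restart the rule every $J=\lceil T/\rho(A)\rceil$ steps. Each complete round multiplies the squared error by at most $e^{-cJ\rho(A)}$, and $j<J$ further steps multiply it by at most $Ce^{-cj\rho(A)}$. This proves (ii). □

**Remark 5.4.** As $C$ decreases to $1$, the threshold $c_*$ decreases to $4\Gamma_d$. The prefactor in (1.2) tends to $1$ as $\rho(A)\to0$. For ill-conditioned systems and prefactors tending to one, the largest possible gain over the optimally scaled exponent in (1.2) is therefore $2\pi$ for independent rows. It is $8\ln d+O(\ln\ln d)$ for a large number $d$ of redundant rows.

Table 1 evaluates Corollary 5.2 for independent rows. It compares the result with the count $2\ln(1/\delta)/\rho(A)$, which (1.2) guarantees to leading order under the best scaling. The entries come from the formulas and not from experiments. The last column is the stopping tolerance used for the GK algorithm in [8].

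TABLE 1. Iteration counts for independent rows, in units of $1/\rho(A)$.

| Relative squared error $\delta^2$ | $1/4$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| Guaranteed by (1.2) | 1.386 | 4.605 | 9.210 | 13.816 |
| Infimum over matrices and rules | 0.212 | 0.521 | 0.624 | 0.635 |
| Ratio | 6.5 | 8.8 | 14.8 | 21.7 |

## 6. Concluding Remark

We characterized the profiles that row selection can attain, uniformly in the initial guess, as $\rho(A)\to0$ with a bounded number of redundant rows. This gave the sharp lower bound on the iteration count and the sharp tradeoff between prefactor and exponent. The limits are approached on specially constructed matrices, by a rule that knows the solution. We have not determined which extremal profiles the GK algorithm itself can attain, or the exact value of $\Gamma_d$ for a fixed $d\ge1$.
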